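# KUHN–TUCKER CONDITIONS FOR PSEUDOCONVEX CONSTRAINTS FROM ONE PENALTY INEQUALITY

Claude

*Autonomous unpublished manuscript*

Glover's Kuhn–Tucker theorems for nondifferentiable programs with pseudoconvex constraints, which need no constraint qualification, are given a short common proof. An elementary penalty inequality and the Hahn–Banach theorem produce a linear functional whose components are the multipliers and the subgradients. The theorems for finitely many constraints are proved in full. The theorem for cone constraints is proved whenever the chosen weak\* compact set of dual vectors has weak\* compact closed convex hull, as it always does if the constraint space is complete. An example shows that without this proviso the original statement is false.

## 1. Introduction

Glover [6] obtained Kuhn–Tucker conditions, with no constraint qualification, for three kinds of program with pseudoconvex constraints. These are finitely constrained Lipschitz programs [6, Theorem 4.6], finitely constrained quasidifferentiable programs [6, Theorem 4.10], and quasidifferentiable programs with a cone constraint [6, Theorem 4.8]. His results extend those of Borwein and Wolkowicz [1] and of Craven, Glover and Zlobec [3].

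The argument in [6] has five stages. A mean-value theorem is proved for Dini derivatives. It is used to show that pseudoconvex functions are quasiconvex and strictly quasiconvex. A lemma quoted from [3] then supplies a Slater point. A Fritz John theorem is derived from an alternative theorem, a generalized Farkas lemma and a subdifferential sum rule. Finally, the multiplier of the objective is shown to be non-zero. For cone constraints the proof is only indicated, and depends on a further Fritz John theorem.

The later work known to us covers parts of this chain. Ivanov [8] reproves the second stage by describing the monotonicity of pseudoconvex functions on lines. Lasserre [9], Dutta and Lalitha [5] and Martínez-Legaz [10] treat convex feasible sets described by finitely many non-convex constraints, but assume a Slater point. Short multiplier proofs such as [7] require differentiable data and a constraint qualification.

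Here the chain is replaced by one inequality, Proposition 3.3, from which all three theorems follow in the same way. We use no mean-value theorem, strict quasiconvexity, Fritz John theorem, Farkas lemma or subdifferential calculus. The proofs rest only on compactness and the Hahn–Banach theorem, in its analytic and separation forms.

The cone theorem needs one correction. It involves a weak\* compact subset $Q$ of the dual of a normed space $Y$, and [6, Lemma 4.1] asserts that the weak\* closed convex hull of $Q$ is weak\* compact. This is true for complete $Y$ but not in general. We state it as a hypothesis, and Example 4.5 shows that the theorem fails if it is omitted.

## 2. Notation

Let $X$ and $Y$ be real normed spaces, whose duals $X'$ and $Y'$ carry the weak\* topology, and let $X_0\subset X$ be open and convex. We write $\operatorname{cone}V=\{sx:s\ge0,\ x\in V\}$, and $\overline{co}\,V$ for the closed convex hull. The dual cone $V^*$ consists of the continuous linear functionals that are non-negative on $V$; for $V\subset Y'$ it is taken in $Y$. We put $r^+=\max\{r,0\}$, interpret a maximum over the empty set as $0$, and abbreviate $v\circ g$ to $vg$. Sublinear functions are real-valued.

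A function $h:X_0\to\mathbb R$ is *radially continuous* if it is continuous on each segment. Its Dini and Clarke derivatives are
$$D^+h(x,d)=\limsup_{s\downarrow0}\frac{h(x+sd)-h(x)}{s},\qquad h^\circ(x,d)=\limsup_{s\downarrow0,\ z\to x}\frac{h(z+sd)-h(z)}{s},$$
so that $D^+h\le h^\circ$. For locally Lipschitz $h$, the function $h^\circ(a,\cdot)$ is the support function of a non-empty weak\* compact convex set $\partial_Ch(a)$ (see [2]). We call $h$ *quasidifferentiable* at $a$ if the one-sided directional derivative $h'(a,\cdot)$ exists and is the support function of a non-empty weak\* compact convex set $\tilde\partial h(a)$.

A map $g:X_0\to Y$ is *weakly directionally differentiable* if the weak limit $g'_w(x,d)=\lim_{s\downarrow0}s^{-1}[g(x+sd)-g(x)]$ exists for all $x\in X_0$ and $d\in X$. Each $vg$, $v\in Y'$, then has the finite directional derivatives $vg'_w(x,d)$ and hence is radially continuous. Given a closed convex cone $S\subset Y$, such a map is *$S^*$-quasidifferentiable* at $a$ if $vg$ is quasidifferentiable at $a$ for every $v\in S^*$.

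We use the standard description of a non-empty weak\* compact convex set $W$: for any linear functional $\ell$,
$$\ell(z)\le\max_{w\in W}w(z)\ \text{ for all }z\quad\Longrightarrow\quad \ell\in W.\tag{1}$$
This is strict separation in the algebraic dual with the topology of pointwise convergence, in which $W$ is compact and hence closed. We also need the following familiar case of the Mazur–Orlicz theorem [11].

**LEMMA 2.1.** *If $P$ is sublinear on a vector space and non-negative on a convex cone $L\ni0$, then there is a linear functional $\ell\le P$ that is non-negative on $L$.*

**Proof.** The function $\pi(z)=\inf_{k\in L}P(z+k)$ satisfies $-P(-z)\le\pi(z)\le P(z)$ and is sublinear. The Hahn–Banach theorem gives a linear $\ell\le\pi$. For $k\in L$ we have $\ell(-k)\le\pi(-k)\le P(0)=0$. □

## 3. Generalized convexity and a penalty inequality

**DEFINITION 3.1.** A function $h:X_0\to\mathbb R$ is

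(i) *quasiconvex* (QCX) if all its sublevel sets are convex;

(ii) *PCX(Dini)* if $h(y)<h(x)$ implies $D^+h(x,y-x)<0$;

(iii) *PCX(Clarke)* if $h(y)<h(x)$ implies $h^\circ(x,y-x)<0$.

Here PCX stands for pseudoconvex. Property (iii) implies (ii), and (ii) gives
$$h(y)<h(x)\quad\Longrightarrow\quad h(x+s(y-x))<h(x)\ \text{ for all small }s>0.\tag{2}$$

**LEMMA 3.2.** *If $h$ is radially continuous and PCX(Dini), then $\{x\in X_0:h(x)\le0\}$ is convex.*

**Proof.** Otherwise there are $x,y$ in this set such that $h>0$ on a closed subsegment $\Delta$ of $[x,y]$ of positive length. Let $z$ minimize $h$ on $\Delta$. By (2), a small move from $z$ towards either $x$ or $y$ lowers $h$. One of these moves stays in $\Delta$, a contradiction. □

**PROPOSITION 3.3.** *Let $E\subset X_0$ be convex and let $T$ be a compact space. Let $h_t:X_0\to\mathbb R$ $(t\in T)$ be radially continuous and PCX(Dini), with $h_t(x)$ continuous in $t$ for each $x$. Suppose that each $h_t$ is negative at some point, depending on $t$, of*
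$$F=\{x\in E:h_t(x)\le0\text{ for all }t\in T\}.$$
*Let $a\in F$ be a local minimizer of $f:X_0\to\mathbb R$ on $F$, and put $J=\{t\in T:h_t(a)=0\}$. Let $p\ge D^+f(a,\cdot)$ and $q_t\ge D^+h_t(a,\cdot)$ $(t\in J)$ be sublinear functions on $X$, with $q_t(d)$ continuous in $t$ for each $d$, such that*
$$h_t(x)<0\quad\Longrightarrow\quad q_t(x-a)<0\qquad(t\in J,\ x\in X_0).\tag{3}$$
*Then there is $M\ge0$ such that*
$$p(d)+M\max_{t\in J}q_t(d)^+\ge0\qquad\text{for all }d\in K:=\operatorname{cone}(E-a).\tag{4}$$

**Proof.** *Step 1: there is $e\in K$ with $q_t(e)\le-1$ for all $t\in J$.*

First, $q_t(x-a)\le0$ whenever $t\in J$ and $x\in F$. If $h_t(x)<0$, this follows from (3). If $h_t(x)=0$, choose $y$ with $h_t(y)<0$. Then (2) and (3) give $q_t(x-a+s(y-x))<0$ for small $s>0$. Hence $q_t(x-a)<s\,q_t(x-y)$, and we let $s\downarrow0$.

By (3), the open sets $\{t\in J:q_t(x-a)<0\}$, $x\in F$, cover the compact set $J$. Let $x_1,\dots,x_m$ give a finite subcover, and put $e=\sum_j(x_j-a)\in K$. For $t\in J$,
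$$q_t(e)\le\sum_jq_t(x_j-a)<0,$$
since no term is positive and at least one is negative. As $J$ is compact, we can rescale $e$ to obtain $q_t(e)\le-1$ on $J$. If $J$ is empty, take $e=0$.

*Step 2: if $d\in K$ and $q_t(d)<0$ for all $t\in J$, then $p(d)\ge0$.*

For each $t\in T$ we have $a+sd\in E$ and $h_t(a+sd)<0$ for small $s>0$. The inequality follows from $D^+h_t(a,d)<0$ if $t\in J$, and from radial continuity otherwise. By compactness of $T$, there are $s_1,\dots,s_k>0$ such that every $h_t$ is negative at one of the points $a+s_jd\in E$. By Lemma 3.2, $a+sd\in F$ for all small $s>0$. Thus $p(d)\ge D^+f(a,d)\ge0$.

*Step 3.* Put $M=p(e)$, which is non-negative by Step 2. Let $d\in K$ and $r>\max_{t\in J}q_t(d)^+$. Then $d+re\in K$ and $q_t(d+re)\le q_t(d)-r<0$ on $J$, so
$$0\le p(d+re)\le p(d)+Mr.$$
Letting $r$ decrease to $\max_{t\in J}q_t(d)^+$ gives (4). □

**REMARK 3.4.** The statement of Lemma 3.2 is due to Diewert [4]; minimization over a subsegment also occurs in the longer argument of [8]. Step 1 is a version, for directions, of the Slater-point lemma of [1] and [3]. Its first inequality has counterparts in [5] and [9], where it comes from convexity of the feasible set together with regularity or differentiability. Moving $x$ towards $y$ makes those assumptions unnecessary here. Step 3 applies to the derivatives the classical principle that strict feasibility yields an exact penalty (Zangwill [14]).

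## 4. Applications to programming problems

### (A) Finitely many constraints

Let $C\subset X_0$ and $f,g_1,\dots,g_n:X_0\to\mathbb R$. The first program is

(P) Minimize $f(x)$ subject to $x\in C$ and $g_i(x)\le0$ for $i=1,\dots,n$.

Let $F$ be its feasible set. Let $I$ be the set of indices $i$ for which $g_i$ vanishes on $F$, and let $I^<$ be the set of remaining indices. Put $D=\{x\in X_0:g_i(x)\le0\text{ for all }i\in I\}$.

**THEOREM 4.1** (Glover [6, Theorems 4.6 and 4.10]). *Let $a$ be a local minimizer of (P), where $C$ is convex and $g_i$ is QCX for $i\in I$. Assume one of the following:*

*(i) $f$ and the $g_i$ $(i\in I^<)$ are locally Lipschitz, these $g_i$ are PCX(Clarke), and $\partial$ denotes $\partial_C$;*

*(ii) $f$ and the $g_i$ $(i\in I^<)$ are quasidifferentiable at $a$, these $g_i$ are radially continuous and PCX(Dini), and $\partial$ denotes $\tilde\partial$.*

*Then there are $\lambda_i\ge0$ $(i\in I^<)$ with*
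$$0\in\partial f(a)+\sum_{i\in I^<}\lambda_i\,\partial g_i(a)-(C\cap D-a)^*,\qquad\sum_{i\in I^<}\lambda_ig_i(a)=0.\tag{5}$$

**Proof.** Let $p$ and $q_i$ be the support functions of $\partial f(a)$ and $\partial g_i(a)$. Proposition 3.3 applies with $E=C\cap D$, $T=I^<$ and $h_i=g_i$. Indeed, each of these $g_i$ is negative somewhere on $F$ by the definition of $I^<$, and (3) is pseudoconvexity at $a$. Take $J$, $K$ and $M$ from the proposition.

By (4), the sublinear function
$$P(u,w,y)=p(u)+M\max_{i\in J}\,(q_i(w_i)+y_i)^+$$
on $X\times X^J\times\mathbb R^J$ is non-negative on the cone $\{(d,(d,\dots,d),0):d\in K\}$. Lemma 2.1 gives linear functionals $\xi,\eta_i$ and numbers $\lambda_i$ such that
$$\xi(u)+\sum_{i\in J}\eta_i(w_i)+\sum_{i\in J}\lambda_iy_i\le P(u,w,y),\qquad \xi+\sum_{i\in J}\eta_i\ge0\ \text{ on }K.$$
Make three substitutions in the first inequality, setting all other variables to zero:

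- arbitrary $u$ gives $\xi\le p$;
- $y_i=-1$ gives $\lambda_i\ge0$;
- arbitrary $w_i$, with $y_i=-q_i(w_i)$, gives $\eta_i\le\lambda_iq_i$.

By (1), $\xi\in\partial f(a)$ and $\eta_i\in\lambda_i\partial g_i(a)$. Their sum is therefore continuous, and it lies in $(C\cap D-a)^*$. Setting $\lambda_i=0$ for $i\in I^<\setminus J$ gives (5). □

**REMARK 4.2.** As $C\cap D$ is convex, $(C\cap D-a)^*$ is the cone written $N(C\cap D,a)$ in [6]. The radial continuity in (ii) follows from the standing assumptions on (P) in [6]. Closedness of $C$ and continuity of the $g_i$ with $i\in I$, both assumed there, are not needed.

### (B) Cone constraints

Let $S\subset Y$ be a closed convex cone, let $f:X_0\to\mathbb R$, and let $g:X_0\to Y$ be weakly directionally differentiable. The second program is

(P″) Minimize $f(x)$ subject to $x\in X_0$ and $-g(x)\in S$.

Let $F$ be its feasible set, and let $H$ generate $S^*$, that is, $S^*=\operatorname{cone}(\overline{co}\,H)$. By separation, $x\in F$ exactly when $vg(x)\le0$ for all $v\in H$. Put $H^<=\{v\in H:vg(x)<0\text{ for some }x\in F\}$ and, for $Q\subset H^<$,
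$$D(Q)=\{x\in X_0:vg(x)\le0\text{ for all }v\in H\setminus Q\}.$$

**THEOREM 4.3** (Glover [6, Theorem 4.8], corrected). *At $a\in F$, let $f$ be quasidifferentiable and $g$ be $S^*$-quasidifferentiable. Let $vg$ be PCX(Dini) for all $v\in H$. Let $Q\subset H^<$ be such that $Q$ and $\overline{co}\,Q$ are weak\* compact. Then (a) ⇒ (b) ⇒ (c) for the following statements.*

*(a) The point $a$ is a local minimizer of (P″).*

*(b) Some $\bar v\in Q^{**}$ satisfies*
$$0\in\tilde\partial f(a)+\tilde\partial(\bar vg)(a)-(D(Q)-a)^*,\qquad\bar vg(a)=0.$$

*(c) No $d\in X$ satisfies*
$$f'(a,d)<0,\qquad g'_w(a,d)\in-\operatorname{cl}\operatorname{cone}(Q^*+g(a)),\qquad d\in\operatorname{cl}\operatorname{cone}(D(Q)-a).\tag{6}$$

*If $f$ is also PCX(Dini), then (c) implies that $a$ is a global minimizer.*

**Proof.** Write $p=f'(a,\cdot)$ and $G=g'_w(a,\cdot)$. The sets $D(Q)$ and $F$ are convex by Lemma 3.2.

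(a) ⇒ (b). Apply Proposition 3.3 with $E=D(Q)$, $T=Q$, $h_v=vg$ and $q_v=vG$. Continuity in $v$ holds by the definition of the weak\* topology, and (3) is again pseudoconvexity at $a$. Here $J=\{v\in Q:vg(a)=0\}$. Put $\sigma(y)=M\max_{v\in J}v(y)^+$.

The function $p(u)+\sigma(G(w)+y)$ is sublinear on $X\times X\times Y$, because each $vG$, $v\in J$, is sublinear. By (4) it is non-negative on $\{(d,d,0):d\in K\}$. Lemma 2.1 gives linear functionals $\xi,\eta,\bar v$ with
$$\xi(u)+\eta(w)+\bar v(y)\le p(u)+\sigma(G(w)+y),\qquad\xi+\eta\ge0\ \text{ on }K.$$
Substituting $(u,0,0)$, $(0,0,y)$ and $(0,w,-G(w))$ gives
$$\xi\le p,\qquad\bar v\le\sigma,\qquad\eta\le\bar vG.$$

Now $\sigma$ is at most the support function of the weak\* compact convex set $\{0\}\cup[0,M]\,\overline{co}\,Q$, so $\bar v\in Y'$ by (1). Since $\sigma$ vanishes on $-Q^*$ and at $\pm g(a)$, we have $\bar v\in Q^{**}\subset S^*$ and $\bar vg(a)=0$. By (1) again, $\xi\in\tilde\partial f(a)$ and $\eta\in\tilde\partial(\bar vg)(a)$. Their sum lies in $(D(Q)-a)^*$, which proves (b).

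(b) ⇒ (c). Choose $\xi\in\tilde\partial f(a)$ and $\eta\in\tilde\partial(\bar vg)(a)$ with $\xi+\eta\in(D(Q)-a)^*$. Since $\bar v\ge0$ on $Q^*+g(a)$, a solution of (6) would give
$$0\le(\xi+\eta)(d)\le p(d)+\bar vG(d)<0.$$

Finally, let $f$ be PCX(Dini), and suppose that $f(x)<f(a)$ for some $x\in F$. Then $d=x-a$ lies in $D(Q)-a$, and $p(d)<0$. For $0<s\le1$ we have $-g(a+sd)\in S\subset Q^*$, so
$$s^{-1}[g(a+sd)-g(a)]\in-\operatorname{cone}(Q^*+g(a)).$$
The closure of this convex cone is weakly closed and therefore contains $G(d)$. Thus $d$ solves (6), and (c) fails. □

**REMARK 4.4.** Reading a multiplier from a perturbation variable, here $y$, is standard in convex duality [12], and Simons [13] derives convex multiplier rules from a form of the Hahn–Banach theorem. In the two proofs above, each function also receives its own copy of $X$. The same linear functional then supplies the subgradients, so no sum rule is required.

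Compactness of $\overline{co}\,Q$ was used only to show that $\bar v$ is continuous. By the Banach–Alaoglu theorem it holds whenever $Q$ is norm bounded. By uniform boundedness it therefore holds for every weak\* compact $Q$ when $Y$ is complete. In a general normed space it cannot be omitted, even for a linear program.

**EXAMPLE 4.5.** Let $X_0=X=\ell^1$, with unit vectors $u_0,u_1,\dots$. Let $Y$ be the same vector space with the norm $\|y\|_Y=\sum_{n\ge0}4^{-n}|y_n|$, and let $g:X\to Y$ be the identity, which is continuous. Define $\varphi_n\in Y'$ by
$$\varphi_0(y)=y_0,\qquad\varphi_n(y)=y_0+y_n\quad(n\ge1).$$
Since $\varphi_n\to\varphi_0$ pointwise, $Q=\{\varphi_n:n\ge0\}$ is weak\* compact. Put $S=Q^*$ and $H=Q$.

To see that $H$ generates $S^*$, take $v\in S^*$ and write $c_n=v(u_n)$. The vectors $u_n$ and $u_0-u_1-\dots-u_m$ lie in $S$, so $c_n\ge0$ and $c_1+\dots+c_m\le c_0$. Hence $v$ is the weak\* limit of
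$$\Big(c_0-\sum_{n=1}^mc_n\Big)\varphi_0+\sum_{n=1}^mc_n\varphi_n\ \in\ c_0\,\overline{co}\,Q,$$
and so $v\in\operatorname{cone}(\overline{co}\,Q)$.

Every $\varphi_n$ is negative at the feasible point $-u_0$. Thus $H^<=H=Q$ and $D(Q)=X$. The continuous linear objective
$$f(x)=-\sum_{n\ge1}2^{-n}(x_0+x_n)$$
is non-negative on the feasible set, so $a=0$ is a minimizer. All the hypotheses printed in [6, Theorem 4.8] hold. However, (b) would require $\bar v=-f$, so that $\bar v(u_n)=2^{-n}$ for $n\ge1$. Since $\|u_n\|_Y=4^{-n}$, no such $\bar v$ belongs to $Y'$.

## References

[1] J.M. Borwein and H. Wolkowicz, "Characterizations of optimality without constraint qualification for the abstract convex program", *Math. Programming Study* 19 (1982), 77–100.

[2] F.H. Clarke, "A new approach to Lagrange multipliers", *Math. Oper. Res.* 1 (1976), 165–174.

[3] B.D. Craven, B.M. Glover and S. Zlobec, "On minimization subject to cone constraints", *Numer. Funct. Anal. Optim.* 6 (1983), 363–378.

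[4] W.E. Diewert, "Alternative characterizations of six kinds of quasiconcavity in the nondifferentiable case with applications to nonsmooth programming", in *Generalized Concavity in Optimization and Economics*, S. Schaible and W.T. Ziemba (eds.), Academic Press, New York, 1981.

[5] J. Dutta and C.S. Lalitha, "Optimality conditions in convex optimization revisited", *Optim. Lett.* 7 (2013), 221–229.

[6] B.M. Glover, "Generalized convexity in nondifferentiable programming", *Bull. Austral. Math. Soc.* 30 (1984), 193–218.

[7] G. Haeser and D.O. dos Santos, "A simple proof of existence of Lagrange multipliers", arXiv:2402.05335 (2024).

[8] V.I. Ivanov, "Characterizations of pseudoconvex functions", arXiv:1806.07931 (2018).

[9] J.B. Lasserre, "On representations of the feasible set in convex optimization", *Optim. Lett.* 4 (2010), 1–5.

[10] J.E. Martínez-Legaz, "Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints", *Optim. Lett.* 9 (2015), 1017–1023.

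[11] S. Mazur and W. Orlicz, "Sur les espaces métriques linéaires II", *Studia Math.* 13 (1953), 137–179.

[12] R.T. Rockafellar, *Conjugate Duality and Optimization* (SIAM, Philadelphia, 1974).

[13] S. Simons, "The Hahn–Banach–Lagrange theorem", *Optimization* 56 (2007), 149–169.

[14] W.I. Zangwill, "Non-linear programming via penalty functions", *Management Sci.* 13 (1967), 344–358.
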